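\documentclass{amsproc}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\cl}[1]{\langle #1\rangle}

\begin{document}

\title{Nondegenerate Matrices of $S^2$-rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which $d\times\binom{s}{2}$ matrices have $S^2$-rank one, besides conditional probability matrices. If such a matrix is nondegenerate, its index set splits into a number of blocks bounded in terms of $d$. On each block, up to column scaling and entrywise inversion, the matrix comes from a system of lines or from an identity of Landen type on a curve of genus at most one. Under a general position hypothesis, which requires $s\geq 703$, we find all such matrices; for $d\geq 3$ they form exactly $2s+4$ irreducible families. For every $s\geq 4$ we determine the nondegenerate matrices that keep $S^2$-rank one under row operations.
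\end{abstract}

\maketitle

\section{Introduction}

Independence of two discrete random variables is a rank one condition on their joint distribution \cite{dss}. The proof rests on knowing all matrices of rank one: each is a column times a row. In this paper we look for the corresponding description for the $S^2$-rank.

The map $det^{S^2}$ was constructed by Staic \cite{s1}, and its vanishing was interpreted geometrically in \cite{sv}. In \cite{s2} Staic used it to define the $S^2$-rank of a matrix with $d$ rows and columns $v_{i,j}$, $1\leq i<j\leq s$. He showed that the matrix with entries $P(Y=a\mid i<X\leq j)$ has $S^2$-rank one. His converse \cite[Theorem 4.4]{s2} assumes, among other things, that $v_{i,j}$, $v_{i,k}$, $v_{j,k}$ are always linearly dependent. For $d=2$ the dependence is automatic. In that case the $S^2$-minors are the cubic relations among slopes studied by Martin \cite{m}, and Koefler, Ventura and Yu \cite{kvy} recently related slopes to ratios of Pl\"ucker vectors. For $d\geq 3$ the dependence is a strong restriction, and we know of no work on what happens without it.

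It turns out that many other matrices have $S^2$-rank one. Among them are the posterior probabilities of $Y$ given two conditionally independent, identically distributed observations, matrices of cross products, and matrices built from elliptic functions. We construct these in Section \ref{sec3}.

In Section \ref{sec4} we prove three converses for matrices that are nondegenerate, an open condition given in Definition \ref{defslope}. Theorem \ref{blocks} says that the indices split into at most $3^{d(d-1)}$ blocks ($36$ if $d=3$). On each block, up to column scaling and entrywise inversion, the matrix comes from a system of lines or from a curve of genus at most one. Theorem \ref{general} gives an exact list, with no splitting, when no two rows are the slopes of a point set lying on a curve of degree at most $36$; this requires $s\geq 703$. Theorem \ref{stable} holds for all $s\geq 4$: only differences and cross products keep $S^2$-rank one under row operations. The main tool is the solution of a functional equation for products of three differences (Lemma \ref{three}). Elliptic solutions of a different equation for ratios of determinants appear in \cite{bb}.

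\section{Preliminaries}

\subsection{The $det^{S^2}$ map and slopes}
We work over $\C$, with $d\geq 2$, $s\geq 4$ and $S=\{1,\dots,s\}$. A matrix $\V=(v_{i,j})$ has columns $v_{i,j}=v_{j,i}\in\C^d$ and rows $v^1,\dots,v^d$. Products and quotients of rows, or of columns, are taken entrywise. For $B\subseteq S$, the restriction $\V|_B$ consists of the columns with $i,j\in B$.

An \emph{$S^2$-minor} of $\V$ is the value of $det^{S^2}$ on two rows of $\V|_B$, where $|B|=4$. A nonzero matrix has \emph{$S^2$-rank one} if all these minors vanish. By \cite[(2.1)]{s2}, for $w_{i,j}\in\C^2$ the number $det^{S^2}((w_{i,j})_{1\leq i<j\leq 4})$ is the determinant of the system
$$\lambda_{1,j}w_{1,j}-\lambda_{1,k}w_{1,k}+\lambda_{j,k}w_{j,k}=0,\qquad 2\leq j<k\leq 4.$$
So it vanishes exactly when there are points $Q_i\in\C^2$ and scalars $\lambda_{i,j}$, not all zero, with
\begin{equation}\label{draw}
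\lambda_{i,j}w_{i,j}=Q_j-Q_i\qquad (i<j).
\end{equation}

For a function $x:S\to\C$ we write $[x]_{i,j}=x_j-x_i$.

\begin{definition}\label{defslope}
Let $\V$ have nonzero entries.
\begin{enumerate}
\item $\V$ is \emph{nondegenerate} if $v^a_{i,j}v^b_{i,k}\neq v^b_{i,j}v^a_{i,k}$ for all $a\neq b$ and all distinct $i,j,k$.
\item $\V$ is a \emph{slope matrix} if there are injective functions $x^{ab}:S\to\C$, for $a\neq b$, such that
$$v^a/v^b=[x^{ab}]/[x^{ba}].$$
We fix such functions. The set of points $(x^{ab}_i,x^{ba}_i)$ is the \emph{drawing} of the rows $a,b$.
\end{enumerate}
\end{definition}

The next lemma is essentially the case $d=2$ of \cite[Lemma 4.2]{s2}.

\begin{lemma}\label{slope}
A slope matrix has $S^2$-rank one. A nondegenerate matrix of $S^2$-rank one is a slope matrix, and its drawings are unique up to translation and dilation.
\end{lemma}
\begin{proof}
The first statement follows from \eqref{draw}. For the second, put $w_{i,j}=(v^a_{i,j},v^b_{i,j})$, $Q_1=0$ and $Q_2=w_{1,2}$. For $k\geq3$ we are forced to take for $Q_k$ the intersection of the lines $Q_1+\C w_{1,k}$ and $Q_2+\C w_{2,k}$.

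Consider a solution of \eqref{draw} for the indices $1,2,k,l$. By nondegeneracy, if $\lambda$ vanishes on one side of a triangle then it vanishes on all three. Hence no $\lambda_{i,j}$ is zero, and after a translation and a dilation the four points are $Q_1,Q_2,Q_k,Q_l$. So every $Q_j-Q_i$ is a nonzero multiple of $w_{i,j}$, and the two coordinates of $Q$ are the required functions.
\end{proof}

\subsection{Configurations on the projective line}
A \emph{configuration} on a finite set $B$, with $|B|\geq4$, is a map $x:B\to\C^2$ whose values are pairwise independent. We put $[x]_{i,j}=\det(x_i,x_j)$. An injective function is regarded as the configuration $i\mapsto(1,x_i)$, which agrees with the earlier notation. The two coordinates of $x$ span a two-dimensional subspace $L(x)\subseteq\C^B$. We think of it as a projective line, with Pl\"ucker vector $[x]$.

Two configurations are \emph{equivalent}, $x\sim y$, if the induced maps to $\PP^1$ differ by a M\"obius transformation. This means that $L(x)=fL(y)$ for a nowhere zero function $f$. We write $\cl{x}$ for the class of $x$, and we form sums of classes in the free abelian group that they generate. Finally, $A\equiv A'$ means that $A_{i,j}=f_if_jA'_{i,j}$ for a nowhere zero $f$. Thus $x\sim y$ implies $[x]\equiv[y]$.

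\begin{lemma}\label{two}
If $x_1,x_2,y_1,y_2$ are configurations with $[x_1][x_2]\equiv[y_1][y_2]$, then $\cl{x_1}+\cl{x_2}=\cl{y_1}+\cl{y_2}$.
\end{lemma}
\begin{proof}
Passing to equivalent configurations, we may assume that all four take the values $(0,1)$, $(1,0)$, $(1,1)$ at three fixed indices, and that all their other values have first coordinate $1$. The pairs containing the first of these indices show that $f$ is constant on the remaining indices. The pair formed by the second and third shows that this constant has square $1$. So, away from the first index,
$$(x_1(j)-x_1(i))(x_2(j)-x_2(i))=(y_1(j)-y_1(i))(y_2(j)-y_2(i)).$$
Taking for $j$ the second and the third index, we see that the pairs $x_1(i),x_2(i)$ and $y_1(i),y_2(i)$ have the same product and the same sum. So they agree up to order. If they agree in the given order at $i$ and in the opposite order at $j$, the identity becomes $(x_1(i)-x_2(i))(x_1(j)-x_2(j))=0$. Hence one order works at all indices.
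\end{proof}

Put $S^+=S\cup\{0\}$. For a slope matrix we extend each $x^{ab}$ to $S^+$ by the vector $(0,1)$, that is, by the point $\infty$. For any three rows we then have, on $S^+$,
\begin{equation}\label{cocycle}
[x^{ab}][x^{bc}][x^{ca}]=[x^{ba}][x^{cb}][x^{ac}].
\end{equation}
We call the triple of rows \emph{balanced on} $B\subseteq S^+$ if the restrictions to $B$ satisfy
$$\cl{x^{ab}}+\cl{x^{bc}}+\cl{x^{ca}}=\cl{x^{ba}}+\cl{x^{cb}}+\cl{x^{ac}}.$$

\section{Line Matrices and Landen Matrices}\label{sec3}

In this section we construct matrices of $S^2$-rank one.

\begin{definition}
We use three operations on matrices with nonzero entries. \emph{Scaling} multiplies each column by a nonzero number. \emph{Inversion} replaces each entry by its reciprocal. The \emph{pivot} at $k\in S$ is the involution given by
$$v'_{i,j}=\frac{v_{i,j}}{v_{i,k}v_{j,k}},\qquad v'_{i,k}=\frac{1}{v_{i,k}}\qquad(i,j\neq k).$$
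\end{definition}

Pivots commute with inversion and carry scalings to scalings.

\begin{definition}
A \emph{line matrix} has entries $v^a_{i,j}=[p^a]_{i,j}$ for $i<j$, where $p^1,\dots,p^d$ are configurations such that for all $a,b$ either $L(p^a)\cap L(p^b)\neq0$ or $p^a\sim p^b$. We also name three kinds of matrices:
\begin{enumerate}
\item \emph{difference matrices}, $v_{i,j}=p_j-p_i$ with $p_i\in\C^d$;
\item \emph{product matrices}, $v_{i,j}=f_if_j$ with $f_i\in\C^d$;
\item \emph{cross product matrices}, $v^a_{i,j}=\det(g_i,g_j,\phi_a)$ with $g_i,\phi_a\in\C^3$.
\end{enumerate}
\end{definition}

When the entries are nonzero these are, up to scaling, three special kinds of line matrices. In the first the lines pass through a common point with nonzero coordinates, in the second the configurations are all equivalent, and in the third the lines lie in a common plane. A conditional probability matrix is a scaled difference matrix \cite[Theorem 3.4]{s2}.

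\begin{theorem}\label{construct}
\begin{enumerate}
\item Scaling, inversion and pivots send slope matrices to slope matrices. A pivot of a difference matrix is a scaled difference matrix.
\item All $S^2$-minors of line, difference, product and cross product matrices vanish.
\item Suppose that the rows of a slope matrix are the Pl\"ucker vectors of configurations $p^a$. Then it is a line matrix, and
\begin{equation}\label{root}
\cl{x^{ab}}-\cl{x^{ba}}=\cl{p^a}-\cl{p^b}\qquad\text{for all }a\neq b.
\end{equation}
If $p^a\not\sim p^b$, then $L(p^a)\cap L(p^b)$ is spanned by a nowhere zero vector.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Scaling does not change the ratios of rows, and inversion exchanges $x^{ab}$ with $x^{ba}$. For the pivot, replace each $x=x^{ab}$ by $x'_i=1/(x_i-x_k)$, $x'_k=0$. Then
$$[x']_{i,j}=-\frac{[x]_{i,j}}{[x]_{k,i}[x]_{k,j}},\qquad [x']_{k,i}=\frac{1}{[x]_{k,i}},$$
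which gives both claims. Notice that $x'$ is obtained from $x$ on $S^+$ by a M\"obius transformation, followed by exchanging the names of the indices $0$ and $k$.

(2) For two lines $\mathrm{span}(f,g)$ and $\mathrm{span}(f,h)$, the ratio of the Pl\"ucker vectors is $[g/f]/[h/f]$. For two equivalent configurations it has the form $f_if_j=[f]_{i,j}/[-1/f]_{i,j}$. So the minors vanish for general $f,g,h$, and by continuity they always vanish.

(3) We have $[p^a][x^{ba}]=[p^b][x^{ab}]$, so Lemma \ref{two} gives \eqref{root}. If $p^a\not\sim p^b$, then $L(p^a)=fL(x^{ab})$ and $L(p^b)=gL(x^{ba})$ for nowhere zero $f,g$. Comparing Pl\"ucker vectors, we see that $f_if_j/(g_ig_j)$ is constant, so $f$ is proportional to $g$. Since $L(x^{ab})$ and $L(x^{ba})$ contain the constant functions, $f$ lies on both lines.
\end{proof}

\begin{example}
Suppose that $X_1,X_2$ take values in $S$ and are independent and identically distributed given $Y$. By Bayes' rule, $P(Y=a\mid X_1=i,X_2=j)$ is proportional, as a function of $a$, to
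$$P(Y=a)\,P(X_1=i\mid Y=a)\,P(X_1=j\mid Y=a).$$
So these posterior probabilities, when defined, form a scaled product matrix, which has $S^2$-rank one. For instance, $v_{i,j}=(1,ij,i^2j^2)$ gives, in the column order of \cite{s2},
$$\begin{bmatrix}1&1&1&1&1&1\\2&6&12&3&8&4\\4&36&144&9&64&16\end{bmatrix}.$$
This matrix is nondegenerate and any three of its columns are independent. So no scaling of it is a conditional probability matrix.

Cross product matrices with positive entries also exist. Take $v_{i,j}=(x_j-x_i,\ y_j-y_i,\ x_iy_j-x_jy_i)$, where $x$, $y$ and $y/x$ are positive and increasing.
\end{example}

Next we construct matrices that do not come from lines. Let $E$ be a smooth projective curve and $G$ a finite group of automorphisms with $E/G\cong\PP^1$. A \emph{$G$-function} is a generator of the field $\C(E)^G$.

\begin{definition}
Two triples $(x_1,x_2,x_3)$, $(y_1,y_2,y_3)$ of functions on $E$ form a \emph{Landen relation} if they are $G$-functions for one of the following lists of groups, up to reordering each triple and exchanging the triples.
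\begin{itemize}
\item[(K)] $(\cl{\sigma_1},\cl{\sigma_2},\cl{\sigma_3})$ and $(H,1,1)$, where $H=\{1,\sigma_1,\sigma_2,\sigma_3\}$ is a Klein four-group.
\item[(L)] $(H',\cl{\sigma_2},\cl{\sigma_3})$ and $(H,\cl{\sigma_2'},\cl{\sigma_3'})$, where $H=\{1,\tau,\sigma_2,\sigma_3\}$ and $H'=\{1,\tau,\sigma_2',\sigma_3'\}$ are distinct Klein four-groups.
\end{itemize}
A slope matrix with three rows is a \emph{Landen matrix} at the points $t_i\in E$ if $(x^{12},x^{23},x^{31})$ and $(x^{21},x^{32},x^{13})$ are the values of a Landen relation at these points.
\end{definition}

\begin{remark}\label{four}
In both cases the functions of degree at most $2$ generate four distinct subfields of $\C(E)$, each of which occurs in only one of the triples. Any two of these subfields generate $\C(E)$. In particular $E$ is birational to a curve of bidegree at most $(2,2)$, so its genus is at most one.
\end{remark}

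\begin{proposition}\label{landen}
For any $s$ and any groups as in (K) or (L) with quotients $\PP^1$, there is a nondegenerate Landen matrix such that neither it nor its inverse is a scaled line matrix.
\end{proposition}
\begin{proof}
Fix $o\in E$, and choose all six functions with a pole at $o$. If $x$ is such a $G$-function and $\Gamma_g$ denotes the graph of $g$, then $x(t')-x(t)$ has divisor
$$\sum_{g\in G}\big(\Gamma_g-\{g(o)\}\times E-E\times\{g(o)\}\big)$$
on $E\times E$. The two triples of groups contain the same automorphisms with the same multiplicities. So, after multiplying $x_1$ by a constant, $[x_1][x_2][x_3]=[y_1][y_2][y_3]$.

Evaluate at general points $t_1,\dots,t_s$ and take the rows $1$, $[y_1]/[x_1]$, $[x_3]/[y_3]$. This is a Landen matrix. Each drawing consists of general points on an irreducible curve which is not a line, so the matrix is nondegenerate. No $x_k$ is equivalent to any $y_l$ on these points, so the three rows are not balanced on $S$. On the other hand, \eqref{root} shows that a scaled line matrix and its inverse would be balanced.
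\end{proof}

\begin{example}
The columns $v_{i,j}=(1,\ 1+t_it_j,\ 1-t_i^2t_j^2)$, for distinct $t_i\in(0,1)$, form a Landen matrix of type (K). Here $H=\{t\mapsto\pm t^{\pm1}\}$, and
$$\frac{v^2}{v^1}=\frac{[t^{-1}-t]}{[t^{-1}]},\qquad \frac{v^3}{v^2}=\frac{[t^{-1}+t]}{[t^{-1}]},\qquad \frac{v^3}{v^1}=\frac{[t^{-2}+t^2]}{[t^{-2}]}.$$

Type (L) occurs on every elliptic curve. Let $\tau$ be the translation by a point $\eta$ of order two, and let $\sigma_2(t)=c-t$ and $\sigma_2'(t)=c'-t$, where $c'-c\notin\{0,\eta\}$. The isogeny $E\to E/\tau$ is the one behind Landen's transformation, which explains the name.
\end{example}

\section{Main Result}\label{sec4}

In this section we prove three converses to the results of Section \ref{sec3}. The first two are stated for slope matrices, so by Lemma \ref{slope} they apply to nondegenerate matrices of $S^2$-rank one. We start with the analogue of Lemma \ref{two} for three factors.

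\begin{lemma}\label{three}
Let $x_1,x_2,x_3,y_1,y_2,y_3$ be nonconstant regular functions on an irreducible affine variety $C$, such that
$$\prod_{k=1}^3(x_k(u')-x_k(u))=\prod_{k=1}^3(y_k(u')-y_k(u))\qquad\text{for all }u,u'\in C.$$
Then either $\C(x_k)=\C(y_k)$ for all $k$, after reordering, or the six functions generate the function field of a curve on which they form a Landen relation.
\end{lemma}
\begin{proof}
We replace $C$ by the closure of its image in $\C^6$. On a general finite set $A\subset C$ with $|A|\geq4$ the six functions are injective, and two of them are equivalent on $A$ only if they generate the same field. So if $\C(x_k)=\C(y_l)$ for one pair $k,l$, we can cancel these factors on $A$, and Lemma \ref{two} gives the first alternative. From now on we assume that there is no such pair.

First let $C$ be a curve, with smooth projective model $E$. Comparing orders of vanishing in $u'$, we get
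\begin{equation}\label{count}
\#\{k: x_k(u)=x_k(u')\}=\#\{k: y_k(u)=y_k(u')\}
\end{equation}
for all $u,u'$ outside a finite subset of $E$. In particular $\sum\deg x_k=\sum\deg y_k$, and every automorphism of $E$ fixes equally many functions in the two triples.

Let $n$ be the largest of the six degrees, say $n=\deg y_1$, and let $T$ be a general fibre of $y_1$. The function $x_k$ takes $n_k=[\C(x_k,y_1):\C(y_1)]$ values on $T$, each of them $n/n_k$ times. We have $n_k\geq2$, since $x_k\in\C(y_1)$ and $\deg x_k\leq n$ would give $\C(x_k)=\C(y_1)$.

By \eqref{count}, two distinct points of $T$ agree in at least one $x_k$. They do not agree in all three, because they would then agree in all six coordinates. Suppose that they agree in exactly two, say $x_1$ and $x_2$. A point of $T$ cannot agree with both of them in $x_3$, so it shares with them the value of $x_1$ or of $x_2$. Then $T$ is covered by two overlapping sets of size at most $n/2$, which is impossible. So any two distinct points of $T$ agree in exactly one $x_k$.

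If three points of $T$ had the same value of $x_1$, a point with another value of $x_1$ could agree with only one of them in $x_2$ and only one in $x_3$. This is impossible, and the same holds for $x_2$ and $x_3$. Hence $n/n_k\leq2$, and
$$n-1=\sum_k(n/n_k-1)\leq3.$$
Since $n\geq2$, some $n/n_k$ equals $2$, so $n=2n_k\geq4$. Thus $n=4$ and $n/n_k=2$ for all $k$. (The fibre is the affine plane of order two, familiar from $3$-colourings of complete graphs \cite{g}.) The quadratic extensions $\C(E)/\C(x_k,y_1)$ give three distinct involutions fixing $y_1$.

We have proved that the largest degree is $4$, and that \emph{each of the six functions that has degree $4$ is an $H$-function for a Klein four-group $H$, whose three involutions fix one each of the three functions in the other triple}.

In particular each $x_k$ has degree $2$ or $4$. If all three have degree $2$, then $\deg y_2=\deg y_3=1$ and we are in case (K). Otherwise each $y_k$ also has degree $2$ or $4$, and the two triples contain the same number $m$ of functions of degree $4$. Say that these are the first $m$ in each triple. If $m=1$ we are in case (L), where $\tau$ is the involution fixing $x_1$ and $y_1$. If $m=2$, the involution fixing $x_3$ fixes $y_1$ and $y_2$, but neither $x_1$ nor $x_2$. This contradicts \eqref{count}.

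Suppose that $m=3$, and let $\sigma_{kl}$ be the involution fixing $x_k$ and $y_l$. These nine involutions are distinct. Each row and each column of the array $(\sigma_{kl})$, together with $1$, is a Klein four-group with quotient $\PP^1$. Computing $\sigma_{33}$ in two ways gives
$$\sigma_{11}\sigma_{12}\sigma_{21}\sigma_{22}=\sigma_{11}\sigma_{21}\sigma_{12}\sigma_{22}.$$
So $\sigma_{12}$ commutes with $\sigma_{21}$, and by symmetry all nine commute. They generate an abelian group $G$ that has at least ten elements and is generated by four involutions. Hence $G\cong(\mathbb{Z}/2)^4$.

Let $g$ be the genus of $E$. Stabilizers of points are cyclic, so they have order at most $2$. By the Riemann--Hurwitz formula, the involutions in one row have $2g+6$ fixed points in total, and all the involutions of $G$ have $2g+30$. Hence $3(2g+6)\leq2g+30$, that is, $g\leq3$. But $G$ is generated by the monodromies around the branch points of $E\to E/G\cong\PP^1$, whose product is $1$. So there are at least five branch points, each with eight preimages. This gives $2g+30\geq40$, a contradiction. The lemma is proved for curves.

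Finally, suppose that $\dim C\geq2$. Then two of the six functions are algebraically independent. Take a general finite set $A\subset C$, so large that its image under these two functions lies on no curve of bidegree $(4,4)$. There is an irreducible curve in $C$ containing $A$: blow up $A$ and apply Bertini's theorem. On this curve the six functions are nonconstant and no $x_k$ generates the same field as a $y_l$. So they form a Landen relation. Then any two of them satisfy an equation of bidegree at most $(4,4)$, contrary to the choice of $A$.
\end{proof}

\begin{lemma}\label{balanced}
Let $\V$ be a slope matrix and let $B\subseteq S^+$ have at least four elements.
\begin{enumerate}
\item If all triples of rows are balanced on $B$ then, after inverting $\V$ if necessary, there are configurations $p^a$ on $B$ satisfying \eqref{root}.
\item If $B\subseteq S$ and \eqref{root} holds on $B$, then $\V|_B$ is a scaled line matrix. If moreover $x^{ab}\not\sim x^{ba}$ on $B$ for all $a\neq b$, it is a scaled difference or cross product matrix.
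\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $r_{ab}=\cl{x^{ab}}-\cl{x^{ba}}$ and $r_{11}=0$, so that $r_{ab}=r_{a1}-r_{b1}$. Write each nonzero $r_{a1}$ as a difference of two classes, $\alpha_a-\beta_a$. Since $r_{a1}-r_{b1}$ is again a difference of two classes, $\alpha_a=\alpha_b$ or $\beta_a=\beta_b$. Ordered pairs that pairwise agree in some coordinate all agree in the same coordinate. So, after inversion if necessary, all the $\beta_a$ equal one class $\beta$. Take $\cl{p^a}=\alpha_a$ if $r_{a1}\neq0$, and $\cl{p^a}=\beta$ otherwise.

(2) We have $v^a/v^1\equiv[p^a]/[p^1]$. Scale so that $v^1=[p^1]$, and absorb the factors $f_i$ into the vectors $p^a_i$. Then $v^a=[p^a]$, and Theorem \ref{construct}(3) applies. If the $p^a$ are pairwise inequivalent, their lines are distinct and meet pairwise, in points with nonzero coordinates. So they pass through one such point or lie in one plane.
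\end{proof}

To apply Lemma \ref{three} we enlarge the index set to a variety. Given a slope matrix, put $u_i=(x^{ab}_i)_{a\neq b}\in\C^{d(d-1)}$ for $i\in S$. By \eqref{cocycle}, the differences $u_j-u_i$ are zeros of all the cubics
$$\Phi_{abc}(u)=u^{ab}u^{bc}u^{ca}-u^{ba}u^{cb}u^{ac}.$$
Let $Z$ be a maximal set that contains the $u_i$ and all of whose differences are zeros of these cubics. By maximality, $Z$ is the common zero set of the polynomials $\Phi_{abc}(u-u')$, for $u'\in Z$.

We use B\'ezout's inequality in the following form \cite{h,hs}. If a subset of an irreducible affine variety $V$ is cut out by polynomials of degree at most $\delta$, then the degrees of its irreducible components sum to at most $\delta^{\dim V}\deg V$. Also, linear maps do not increase degrees.

Thus $Z$ has at most $3^{d(d-1)}$ components. For $d=3$, embed $\C^6$ in $\C^{14}$ by the nonconstant squarefree monomials in $u^{12},u^{23},u^{31}$ and those in $u^{21},u^{32},u^{13}$. The image is a product of two affine Segre threefolds, of degree $6\cdot6$, and $Z$ is a linear section of it. So in this embedding the degrees of the components of $Z$ sum to at most $36$.

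\begin{theorem}\label{blocks}
Let $\V$ be a slope matrix with $d$ rows. There is a partition of $S$ into at most $3^{d(d-1)}$ blocks, and at most $36$ if $d=3$, such that each block $B$ with $|B|\geq4$ satisfies one of the following.
\begin{enumerate}
\item $\V|_B$ or its inverse is a scaled line matrix.
\item There are a curve $E$ of genus at most one and points $t_i\in E$, $i\in B$, such that three rows of $\V|_B$ form a Landen matrix at these points. Every other row is one of these three multiplied by
$$\frac{x(t_j)-x(t_i)}{y(t_j)-y(t_i)},$$
for some functions $x,y$ of degree at most $4$ on $E$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assign each $i$ to a component of $Z$ that contains $u_i$; this defines the blocks. Let $C$ be the component of a block $B$ with $|B|\geq4$. The coordinates $x^{ab}$ are nonconstant on $C$, so Lemma \ref{three} applies to every triple of rows.

In the free abelian group on the subfields of $\C(C)$, put
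$$r_{ab}=\C(x^{ab})-\C(x^{ba}),\qquad\rho_{abc}=r_{ab}+r_{bc}+r_{ca}.$$
If all the $\rho_{abc}$ are zero, then all triples are balanced on $B$, and Lemma \ref{balanced} gives (1).

Otherwise, each nonzero $\rho_{abc}$ comes from a Landen relation, whose six functions generate a field $F_{abc}$. Choose one of these fields that is maximal under inclusion, say $F=F_{123}=\C(E)$. For any other row $e$ we have
$$\rho_{123}=\rho_{12e}+\rho_{23e}+\rho_{31e}.$$
The four subfields of Remark \ref{four} occur on the left, so two of them occur in the same term $\rho_{abe}$ on the right. These two generate $F$. Hence $F\subseteq F_{abe}$, and equality holds by maximality. So $x^{ea}$ and $x^{ae}$ are functions of degree at most $4$ on $E$.

Project $C$ to the six coordinates of the rows $1,2,3$, together with one such pair of coordinates for each $e$. The closure of the image is a curve with function field $F$. Taking for $t_i\in E$ a point above the image of $u_i$, we get (2).
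\end{proof}

Next we show that one block is enough, after a pivot, if the drawings do not lie on curves of small degree.

\begin{definition}
A slope matrix is \emph{in general position} if none of its drawings lies on a plane curve of degree at most $36$.
\end{definition}

This requires $s\geq\binom{38}{2}=703$. For such $s$ it holds for a general conditional probability matrix. It fails for product matrices, whose drawings lie on conics.

\begin{lemma}\label{exception}
Let $\V$ be a slope matrix in general position, and take three of its rows. Denote the configurations on the two sides of \eqref{cocycle} by $x_k$ and $y_k$. Either the rows are balanced on $S^+$, or there is an index $z\in S^+$ with the following property. After reordering the $y_k$ and applying M\"obius transformations to them, $x_k=y_k$ on $S^+\setminus\{z\}$ and $x_k(z)\neq y_k(z)$, as maps to $\PP^1$, for $k=1,2,3$.
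\end{lemma}
\begin{proof}
Construct $Z\subset\C^{14}$ for these three rows, and project it linearly to the plane of one drawing. A component that contains at most one $u_i$ accounts for at most one point of the drawing, which lies on a line. A component whose image is not dense maps into a curve of at most its own degree. The degrees sum to at most $36$, so some component $C$ contains two of the $u_i$ and has dense image. By Lemma \ref{three}, after reordering, $\C(x_k)=\C(y_k)$ on $C$. It follows that the image of $C$ under $(x_1,x_2,x_3)$ has dimension at least $2$.

Regard $x_k$ and $y_k$ as $\C^2$-valued maps on $Z\cup\{0\}$, where $0$ is the extra index and $i\in S$ is identified with $u_i$. Put
$$X=x_1\otimes x_2\otimes x_3,\qquad Y=y_1\otimes y_2\otimes y_3,$$
and let $\omega=\det^{\otimes3}$, a nondegenerate skew form on $(\C^2)^{\otimes3}$. On $Z\cup\{0\}$ we have
\begin{equation}\label{sympl}
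\omega(X(u),X(u'))=\omega(Y(u),Y(u')).
\end{equation}
Acting on each $y_k$ by an element of $SL_2(\C)$, which preserves \eqref{sympl}, we can arrange that $Y=fX$ on $C$ for some function $f$. Then $f(u)f(u')=1$ for general $u,u'\in C$, so $f=\pm1$. After a change of sign, $X=Y$ on $C$.

For $i\in S^+$, consider the trilinear form
$$h_i(\xi_1,\xi_2,\xi_3)=\omega(X(i)-Y(i),\ \xi_1\otimes\xi_2\otimes\xi_3)=\ell_1\ell_2\ell_3-\ell_1'\ell_2'\ell_3',$$
where $\ell_k=\det(x_k(i),\xi_k)$ and $\ell'_k=\det(y_k(i),\xi_k)$. By \eqref{sympl} it vanishes on the image of $C$ in $(\PP^1)^3$. If every $h_i$ is zero, the rows are balanced on $S^+$. Otherwise the closure of this image is a surface, whose irreducible equation $h$ divides every $h_i$. The $x_k$ are nonconstant on $C$, so $h$ involves at least two of the $\xi_k$.

Suppose that $h$ omits one variable, say $\xi_3$. If $\ell_3$ and $\ell_3'$ were independent for some $i$, then evaluating at a zero of $\ell_3'$ would show that $h$ divides $\ell_1\ell_2$, which is impossible. So $x_3\sim y_3$ on $S^+$, and the rows are balanced by Lemma \ref{two}.

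Suppose now that $h$ involves all three variables. Then each nonzero $h_i$ is a scalar multiple of $h$. It is therefore irreducible, so $x_k(i)$ and $y_k(i)$ are independent for all $k$. It remains to show that there is only one such $i$.

The tensor $X(i)-Y(i)$ has only one expression as a sum of two decomposable tensors. Indeed, contracting its first factor gives the pencil spanned by $x_2(i)\otimes x_3(i)$ and $y_2(i)\otimes y_3(i)$, and up to scalars these are the only decomposable members of the pencil. So if $h_j\neq0$ for some $j\neq i$, then $(X(j),Y(j))$ is a nonzero multiple of $(X(i),Y(i))$ or of $(Y(i),X(i))$. The first case contradicts the injectivity of $x_1$. In the second, \eqref{sympl} gives $\omega(X(i),Y(i))=\omega(Y(i),X(i))$. Then $\omega(X(i),Y(i))=0$, which contradicts the independence of $x_k(i)$ and $y_k(i)$.
\end{proof}

\begin{theorem}\label{general}
Let $\V$ be a slope matrix in general position. Then, up to scaling, $\V$ or its inverse is a difference matrix, a cross product matrix, or a pivot of a cross product matrix.
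\end{theorem}
\begin{proof}
For each triple of rows that is not balanced on $S^+$, fix an index $z$ as in Lemma \ref{exception}, and call the triple a \emph{$z$-triple}. Notice that $x^{ab}\not\sim x^{ba}$ even after we remove five indices, since otherwise a drawing would lie on the union of a conic and five lines.

We claim that if four rows contain a $z$-triple, then they contain at least three. Let $B$ be obtained from $S^+$ by removing the indices attached to the triples among these four rows. By Lemma \ref{balanced}(1), after inversion if necessary, $x^{ab}\sim p^a$ on $B$ for pairwise inequivalent $p^a$. So, for the triple $\{a,b,c\}$, the matching in Lemma \ref{exception} must pair $x^{ab}$ with $x^{ac}$. A M\"obius transformation is determined by its values on $B$. Hence $\{a,b,c\}$ is a $z$-triple if and only if
$$x^{ab}\not\sim x^{ac}\quad\text{on }B\cup\{z\}.$$
Let $\{a,b,c\}$ be a $z$-triple and $e$ the fourth row. By transitivity of $\sim$, one of $\{a,b,e\}$ and $\{a,c,e\}$ is a $z$-triple. The same argument applies with $b$ or $c$ in the role of $a$, so at least two of the triples containing $e$ are $z$-triples. This proves the claim.

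Suppose that there are a $z$-triple $\alpha$ and a $z'$-triple $\beta$ with $z\neq z'$, and choose them with $|\alpha\cap\beta|$ as large as possible. Four rows contain only four triples, so the claim gives $|\alpha\cap\beta|\leq1$. Take $e\in\beta\setminus\alpha$. At least two of the three triples in $\alpha\cup\{e\}$ that contain $e$ are $z$-triples, and one of those contains $\alpha\cap\beta$. It meets $\beta$ in more rows than $\alpha$ does, a contradiction.

So there is one $z\in S^+$ such that all triples are balanced on $S^+\setminus\{z\}$. If $z\neq0$ we pivot at $z$, which exchanges the indices $0$ and $z$. Now all triples are balanced on $S$, and $x^{ab}\not\sim x^{ba}$ on $S$. By Lemma \ref{balanced}, the new matrix or its inverse is a scaled difference or cross product matrix. We finish by undoing the pivot and using Theorem \ref{construct}(1).
\end{proof}

\begin{corollary}\label{components}
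Let $d\geq3$ and $s\geq703$. The nondegenerate matrices of $S^2$-rank one in general position form a Zariski open subset $\mathcal{U}$ of the variety defined by the $S^2$-minors. The set $\mathcal{U}$ has exactly $2s+4$ irreducible components. The scaled conditional probability matrices in $\mathcal{U}$ are dense in one of them.
\end{corollary}
\begin{proof}
The points constructed in Lemma \ref{slope} depend regularly on the entries, so $\mathcal{U}$ is open. Among matrices with nonzero entries, let $\mathcal{D}$ and $\mathcal{C}_0$ be the families of scaled difference and cross product matrices, and let $\mathcal{C}_k$ be the pivot of $\mathcal{C}_0$ at $k\in S$. Together with their inverses these are $2s+4$ irreducible families, and they cover $\mathcal{U}$ by Theorem \ref{general}. Each drawing of a general member is a general set of $s$ points, so each family meets $\mathcal{U}$. Conditional probability matrices correspond to real vectors $p_i$ with increasing coordinates, so their scalings are dense in $\mathcal{D}$.

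It remains to show that no family lies in the closure of another. Put $v_{0,i}=(1,\dots,1)$. For $A=\{i,j,k,l\}\subset S^+$, let $P_A$ be the $d\times3$ matrix with columns $v_{i,j}v_{k,l}$, $v_{i,k}v_{j,l}$, $v_{i,l}v_{j,k}$. Scaling does not change its rank. A pivot only rescales its rows and exchanges two names of indices.

For a general member of $\mathcal{D}$, or of $\mathcal{C}_0$ when $0\notin A$, the Pl\"ucker relation shows that the rows of $P_A$ are, after scaling the columns, multiples of $(1,\lambda_a,1-\lambda_a)$. Here the $\lambda_a$ are distinct cross-ratios. So $P_A$ has rank $2$. Its entrywise inverse has rank $3$, because the rows of the inverse are distinct points of a smooth conic. For a general member of $\mathcal{C}_0$ and $0\in A$, the matrix $P_A$ is general, so both ranks are $3$.

Thus the closed condition $\operatorname{rank}P_A\leq2$ holds on $\mathcal{D}$ for all $A$, and on $\mathcal{C}_k$ exactly when $k\notin A$. It never holds on a whole inverse family. The same is true after inversion, with the roles exchanged. So, up to inversion, the only possible inclusion is $\mathcal{D}\subseteq\overline{\mathcal{C}_k}$. This fails because, modulo scaling, $\mathcal{D}$ has dimension $d(s-1)-1$ and $\mathcal{C}_k$ has dimension at most $2s+3d$.
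\end{proof}

Our last result needs no lower bound on $s$ beyond $s\geq4$.

\begin{theorem}\label{stable}
Let $\V$ be nondegenerate. All $S^2$-minors of $M\V$ vanish for every $2\times d$ matrix $M$ if and only if $\V$ is a scaled difference or cross product matrix.
\end{theorem}
\begin{proof}
Both families are closed under linear maps on the columns, so one direction follows from Theorem \ref{construct}(2). For the converse we may replace the rows by general linear combinations. The matrix remains nondegenerate, so it is a slope matrix.

Fix four indices, say $1,2,3,4$. Regard the columns as linear forms on the dual of $\C^d$, and consider the quadratic forms
$$q_1=v_{1,2}\cdot v_{3,4},\qquad q_2=v_{1,3}\cdot v_{2,4},\qquad q_3=v_{1,4}\cdot v_{2,3}.$$
They are pairwise coprime, by nondegeneracy. On a general two-dimensional subspace, \eqref{draw} holds with nonzero $\lambda_{i,j}$, and the Pl\"ucker relation gives
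\begin{equation}\label{pl}
\lambda_{1,2}\lambda_{3,4}\,q_1-\lambda_{1,3}\lambda_{2,4}\,q_2+\lambda_{1,4}\lambda_{2,3}\,q_3=0.
\end{equation}
By continuity, $q_1,q_2,q_3$ are dependent on every two-dimensional subspace.

Choose $t$ such that $q=q_1-tq_2$ has rank at least $2$. Let $\phi,\psi$ be general zeros of $q$, taken on different components if $q$ is reducible. Then $q$ is not identically zero on their span. So some nontrivial combination of $q_2$ and $q_3$ vanishes at both $\phi$ and $\psi$. It follows that $q_3/q_2$ is constant on the zero set of $q$. Since $q$ is squarefree, we get a relation $c_1q_1+c_2q_2+c_3q_3=0$ on the whole space, with all $c_k\neq0$.

On the span of the coordinate functionals $\phi_a,\phi_b$ of two rows, $q_1$ and $q_2$ are independent. So there this relation is proportional to \eqref{pl}, and
$$\frac{[x^{ab}]_{1,2}[x^{ab}]_{3,4}}{[x^{ab}]_{1,3}[x^{ab}]_{2,4}}=-\frac{c_1q_1(\phi_a)}{c_2q_2(\phi_a)}.$$
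The right side does not depend on $b$. It is different for different $a$, because the rows are general and $q_1/q_2$ is not constant. This holds for any four indices, so $x^{ab}\sim p^a$ for pairwise inequivalent configurations $p^a$. Lemma \ref{balanced}(2) finishes the proof.
\end{proof}

\begin{remark}
Suppose that a nondegenerate scaled difference matrix has positive entries and column sums $1$. Then it is a conditional probability matrix, after renumbering the indices. Indeed, write $\lambda_{i,j}v_{i,j}=p_j-p_i$. The construction in Lemma \ref{slope} shows that the $p_i$ can be taken real. The numbers $\theta_i=\sum_ap_i^a$ satisfy $\theta_j-\theta_i=\lambda_{i,j}\neq0$. Renumber so that they increase, rescale so that $\theta_s-\theta_1=1$, and put $P(X=i,Y=a)=p_i^a-p_{i-1}^a$ for $2\leq i\leq s$.

So Theorems \ref{general} and \ref{stable} are converses to \cite[Theorem 3.4]{s2} that assume no linear relation among the columns. In Theorem \ref{stable} it is enough, by Zariski density, to test the matrices $N\V$ with $N$ a stochastic $3\times d$ matrix. This amounts to replacing $Y$ by a noisy observation of it with three values.
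\end{remark}

\begin{remark}
Both alternatives in Theorem \ref{blocks} are needed, by Theorem \ref{construct} and Proposition \ref{landen}. The partition is needed too. For $d\geq3$ and large $s$, take a pivot at $k$ of a general cross product matrix. Its drawings lie on no curve of small degree. For $k\in A\subset S$, both $P_A$ and its entrywise inverse have rank $3$. So this matrix satisfies neither alternative on all of $S$.

Several questions remain. We have not tried to optimize the numbers $36$ and $3^{d(d-1)}$, and we do not know whether the number of blocks can be bounded independently of $d$. Outside general position we have not described the columns that join two blocks. For $d\geq4$ we have not listed which rows can be added to a Landen matrix. Matrices with zero entries are not treated here.
\end{remark}

\end{document}
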